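# The Price of Eliminating Individual Risk in Mean Field Control, with Application to Demand Response Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A large population of flexible loads can follow a grid-level reference signal under randomized local control. Chen, Bušić and Meyn observed that quality of service (QoS) is then acceptable only on average, and found in simulations that strict individual bounds cost little capacity. This paper bounds that cost. The setting is a homogeneous population in the mean field limit, in which each load selects its own transitions in a finite, strongly connected, aperiodic graph. Constants depend on the load model.

*Risk can be removed without changing the mean field*

(i) Suppose each transition is used by at least a fraction $\gamma$ of the loads at each time. A causal local rule then reproduces the mean-field dynamics exactly, and holds every discounted or moving-window QoS metric of every load within $O(\gamma^{-1}\log\gamma^{-1})$ of the population average, for all time.

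*Capacity obeys a square-root law*

(ii) Any reference that is feasible under limits of size $b$ on the average QoS can be tracked under the same limits on every load, once it is scaled by $1-O(\sqrt{\log b/b})$.

(iii) For integer-valued discounted metrics the factor improves to $1-O(1/\sqrt b)$, provided $b$ is at most a small multiple of the discount horizon and service begins after an idle period.

(iv) For on/off loads with a lockout of two or more steps, this order is optimal in the worst case, even for a central controller that knows the whole reference in advance.

## I. Introduction

Balancing authorities (BAs) need more regulation as wind and solar generation expand, and flexible loads are a natural source. In the architecture of Meyn et al. [1], the BA broadcasts one signal and each load responds with a randomized decision. The aggregate follows a deterministic mean-field model, on which grid-level control is designed.

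Chen, Bušić and Meyn [2] drew attention to what this model hides. The QoS of one load fluctuates around the population average with an approximately Gaussian law, so poor service is only a matter of time. Their remedy is to let a load opt out when it nears a QoS limit. This perturbs the mean-field model, and its effect on tracking was assessed by simulation. The sequel [3] leaves the analysis and improvement of opt-out control open.

Both papers note that tracking determines the *average* QoS. Individual limits therefore impose a battery-like necessary condition on the reference. The question studied here is how far this condition is from being sufficient.

There is no gap for identical loads with continuously adjustable power, since each can copy the average; see [4] for battery models of this kind. For on/off loads with cycling restrictions, necessary conditions are derived in [5]. The broadcast controller of [6], [7] is exact in expectation and respects temperature limits, in a thermostatic model that permits switching at any time. In [8], temperature and lockout are included in the state, and a policy and a feasible reference are computed together over a planning horizon. We know of no earlier bound on the gap for general load models, and no earlier determination of its order under lockout.

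The first contribution is a local rule that imposes strict QoS bounds and leaves the mean-field model *exactly* as it was. It applies whenever the transition frequencies are bounded away from zero. The second is the square-root law summarized in the abstract. Its upper bounds need no preview and no communication between loads, while its lower bound allows both.

The method has precedents. Prescribing a population density and reading switching probabilities from it is the approach of [6]. Confining a walk by preserving a density is central to recent online discrepancy algorithms [9]–[11]. Those works concern signs and seek dimension-free constants, and they either discard some steps or allow a failure probability that grows with the horizon. Online rounding with exact marginals and bounded partial sums is known for a scalar sequence without transition constraints [12]. Rotor walks [13] give bounded discrepancy for a time-homogeneous chain, without prescribed marginals. The new ingredients here are a causal *signed* solution of the conservation equations on a graph, and two ways of restoring its positivity.

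We begin with the load model and a definition of capacity.

## II. Randomized control, flows and capacity

### A. Randomized control

The model has the following components.

(i) There are $N$ identical loads with finite state space $\mathsf X$. The permitted transitions form a set $E\subset\mathsf X\times\mathsf X$ with at least two elements, and the directed graph $(\mathsf X,E)$ is strongly connected and aperiodic. An edge is written $e=(e^-,e^+)$, and $e_t=(X_t,X_{t+1})$.

(ii) A load may choose any permitted transition. All randomness is introduced by design, as in the pool model of [1], [2].

(iii) Nominal behavior is given by a transition matrix $P_0$ with support $E$ and invariant distribution $\pi_0$. We write $F^\bullet(x,x')=\pi_0(x)P_0(x,x')$.

(iv) A load in state $x$ consumes power $\mathcal U(x)$, whose mean under $\pi_0$ is $\bar y^0$.

Throughout, $|\cdot|$ is the maximum norm and $\langle n,g\rangle=\sum_e n(e)g(e)$. The letters $C,c$ denote positive constants that depend only on the load model and may change from line to line. They never depend on time, on the input, or on the parameters $b,\beta,\gamma$ below.

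### B. Mean-field model

A *flow* is a sequence $F=\{F_t:t\ge0\}$ of probability distributions on $E$ such that
$$
\sum_{e^+=x}F_t(e)=\sum_{e^-=x}F_{t+1}(e),\qquad x\in\mathsf X .
$$
Its state distribution is $\mu_t(x)=\sum_{e^-=x}F_t(e)$. The reference that it tracks is $r_t=\sum_x\mu_t(x)\mathcal U(x)-\bar y^0$. It has *floor* $\gamma$ if $F_t(e)\ge\gamma$ for all $t$ and $e$.

In [1], [2] the BA broadcasts a scalar $\zeta_t$, and the flow is
$$
F_t(x,x')=\mu_t(x)P_{\zeta_t}(x,x'),\qquad \mu_{t+1}=\mu_tP_{\zeta_t}. \tag{1}
$$
Each load can compute (1) from the broadcast. In general we assume only that $F_t$ is known to the loads at time $t$.

A *local rule* starts from $X_0\sim\mu_0$. It selects $e_t$ using the load's own history, private randomness, and $F_0,\dots,F_t$. It *realizes* a flow $F'$ if $\mathsf P\{e_t=e\}=F'_t(e)$ for all $t$ and $e$. For independent loads, $F'$ is then the limit of the empirical transition frequencies as $N\to\infty$.

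### C. Quality of service

Let $\ell\colon E\to\mathbb R^d$ satisfy $\langle F^\bullet,\ell\rangle=0$. Its coordinates may measure run time, mode changes, and so on. Given weights $1=\alpha_0\ge\alpha_1\ge\dots\ge0$, the individual and average QoS are
$$
\mathcal L_t=\sum_{s<t}\alpha_{t-1-s}\,\ell(e_s),\qquad
\bar{\mathcal L}_t=\sum_{s<t}\alpha_{t-1-s}\langle F_s,\ell\rangle . \tag{2}
$$
This includes both metrics of [2]: the moving window, and the discounted sum $\alpha_i=\beta^i$.

Fix a compact convex set $K\subset\mathbb R^d$ with the origin in its interior. We count $\ell$ and $K$, but not the weights, as part of the load model. The individual constraint is
$$
\mathcal L_t\in bK\quad\text{for all }t,\text{ with probability one.} \tag{3}
$$

A flow is *$b$-admissible* if $\mu_0=\pi_0$ and $\bar{\mathcal L}_t\in bK$ for all $t$. By convexity, any population that starts from $\pi_0$ and satisfies (3) generates a $b$-admissible flow, however it is controlled. Admissibility is thus an outer bound on capacity.

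The distance to this bound is measured using the *derated* flow
$$
F^{[\gamma]}_t=(1-\gamma)F_t+\gamma F^\bullet ,
$$
which tracks $(1-\gamma)r_t$.

*All proofs are collected in the Appendix.*

## III. Local control for an individual load

### A. Strict bounds with an unchanged mean field

Let $\mathbf 1_e\in\mathbb R^E$ be the indicator of $e$. The difference between a load's transition counts and those of the population is
$$
\Delta_t=\sum_{s<t}(\mathbf 1_{e_s}-F_s).
$$

**Theorem 3.1.** For each $\gamma\in(0,\frac12]$ there is a local rule with the following properties for every flow $F$ with floor $\gamma$. The constants depend only on the graph.

(i) The rule realizes $F$.

(ii) With probability one, $|\Delta_t|\le C\gamma^{-1}\log(1/\gamma)$ for all $t$. This remains true if the $F_t$ are chosen by feedback from the past behavior of the loads.

(iii) $\mathsf P\{|\Delta_t|>s\}\le Ce^{-c\gamma s}$ for all $t$ and all $s\ge0$. □

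The scale $1/\gamma$ cannot be improved in general. Take two states, with flow $\gamma\le\frac14$ on each switching edge and $\frac12-\gamma$ on each loop. Under any realization, a load makes no switch in the first $t=\lfloor 1/(4\gamma)\rfloor$ steps with probability at least $\frac12$. On that event $|\Delta_t|\ge t/2$.

The rule does not depend on the QoS metric, so it protects all metrics at once.

**Corollary 3.2.** Consider (1) with $\mu_0=\pi_0$. Suppose that every $P_\zeta$ in use has support $E$, with entries at least $\varepsilon>0$ on $E$. Then one local rule realizes (1) for every input sequence, and guarantees
$$
|\mathcal L_t-\bar{\mathcal L}_t|\le C_\varepsilon\max_e|\ell(e)|
$$
for all $t$, all $\ell$, and all weights in (2). The constant depends only on $\varepsilon$ and $P_0$. □

Any grid-level design based on (1) is therefore unaffected. The bound does not grow as $\beta\uparrow1$, whereas the standard deviation under the original Markov rule is typically of order $(1-\beta)^{-1/2}$.

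### B. Capacity

The next two results need no floor.

**Theorem 3.3.** There are constants $b_0,C$ such that the following holds for $b\ge b_0$ and $\gamma=C\sqrt{\log b/b}$. For any weights in (2), there is a local rule that, given any $b$-admissible flow $F$, realizes $F^{[\gamma]}$ and satisfies (3). □

The logarithm can be removed for discounted metrics that count events, such as run time and mode changes.

**Theorem 3.4.** Suppose that $\alpha_i=\beta^i$ and that $\ell$ takes values in a translate of $\mathbb Z^d$. There are constants $b_0,c_0,C$ such that the following holds when $b\ge b_0$ and $0<(1-\beta)b\le c_0$. Put $T_0=\lceil\log b/(1-\beta)\rceil$. There exist $\gamma\le C/\sqrt b$ and a local rule that, given any $b$-admissible flow with $F_t=F^\bullet$ for $t<T_0$, realizes $F^{[\gamma]}$ and satisfies (3). □

The exponent has a simple explanation. Derating by $\gamma$ opens a margin of order $\gamma b$ between the average QoS and its limit. It also creates a floor of order $\gamma$, which confines individual QoS on the scale $1/\gamma$. The two scales agree when $\gamma=b^{-1/2}$.

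### C. Signed flows

For $n\in\mathbb R^E$ let $\partial n(x)=\sum_{e^+=x}n(e)-\sum_{e^-=x}n(e)$. Call $n$ a *circulation* if $\partial n=0$. Let $\Lambda$ be the group of integer circulations with $\sum_en(e)=0$. A map $v\colon E\to\mathbb Z^k$ is *full* if $\{\langle n,v\rangle:n\in\Lambda\}=\mathbb Z^k$.

Suppose that a load carries a label $z_t$, updated by $z_{t+1}=z_t+v(e_t)$. Its mean displacement is $m_t=\sum_{s<t}\langle F_s,v\rangle$. The joint law $f_t$ of $(e_t,z_t)$ must obey
$$
\sum_{e^-=x}f_{t+1}(e,z)=\sum_{e^+=x}f_t(e,z-v(e)). \tag{4}
$$
Conversely, a nonnegative solution of (4) defines a rule: choose among the outgoing edges in proportion to $f_t(e,z_t)$. Strict bounds follow if $f_t$ is supported near $m_t$. We first solve this problem without the sign constraint.

**Proposition 3.5.** Let $v$ be full. There is a constant $C_1$ such that every flow $F$ admits functions $h_t\colon E\times\mathbb Z^k\to\mathbb R$, determined by $F_0,\dots,F_t$, that solve (4) and satisfy
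$$
\sum_zh_t(e,z)=F_t(e),\qquad \sum_{e,z}|h_t(e,z)|\le C_1,\qquad h_t(e,z)=0\ \text{ if }|z-m_t|>C_1. \tag{5}
$$
□

For a probability density $\kappa$ on $\mathbb R^k$, put $(h_t*\kappa)(e,z)=\sum_{z'}h_t(e,z')\kappa(z-z')$. This function solves (4) at every $z\in\mathbb R^k$ and integrates to $F_t(e)$. By (5),
$$
\bigl|(h_t*\kappa)(e,m_t+u)-F_t(e)\kappa(u)\bigr|\le C_1\sup_{|u'-u|\le C_1}|\kappa(u')-\kappa(u)| . \tag{6}
$$

A floor therefore gives positivity wherever $\kappa$ varies slowly in relative terms. This fails at the boundary of a compact support. In Theorem 3.1 the deficit there is covered by a small auxiliary population. In Theorem 3.4 it is covered by a hierarchy of populations, each smaller and more heavily derated than the last.

## IV. Application to pools with lockout

Consider a pool pump that must hold each new mode for at least $\tau$ steps. The states are $(\oplus,i)$ and $(\ominus,i)$ for $1\le i\le\tau$. The counter increases to $\tau$, where the load may either remain or move to the opposite mode with $i=1$.

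Take $P_0$ symmetric in the two modes, and let $\mathcal U$ be the indicator that the pump is on, so that $\bar y^0=\frac12$. As in [2], the QoS is discounted and $K=[-1,1]$, with $\ell(e)=1$ if $e^-$ is on and $\ell(e)=-1$ otherwise.

**Theorem 4.1.** For each $\tau\ge2$ there are $b_0,c>0$ such that the following holds when $b\ge b_0$ and $0\le(1-\beta)b\le1/(4\tau+2)$. For every $T_0$ there is a $b$-admissible flow, equal to $F^\bullet$ before $T_0$, whose reference $r$ has this property: every random trajectory that obeys the lockout and (3) satisfies
$$
\sup_t\bigl|\mathsf E\,\mathcal U(X_t)-\tfrac12-r_t\bigr|\ge c/\sqrt b .
$$
□

No causality or independence is assumed. The theorem applies to a centrally controlled fleet of any size, by selecting a load uniformly at random.

Tracking $(1-\gamma)r$ gives an error of at most $\gamma/2$. Hence, when the conditions of Theorems 3.4 and 4.1 both hold, *the smallest derating that works for all admissible references is of exact order $b^{-1/2}$*. Central control and preview can improve only the constant.

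The lockout is responsible for this order. If $\tau=1$, classical systematic sampling does better. Let $V$ be uniform on $[0,1)$, put $S_t=\sum_{s<t}(\frac12+r_s)$, and run the pump at time $t$ when $\lfloor S_{t+1}+V\rfloor>\lfloor S_t+V\rfloor$. The mean power is correct and $|\mathcal L_t-\bar{\mathcal L}_t|\le2$, so derating by $2/b$ suffices.

## V. Conclusions

For loads that control their own transitions, limits on average QoS describe capacity correctly up to a relative error that vanishes as the limits widen. For on/off loads with lockout, in the discounted regime above, the worst-case error is of order $b^{-1/2}$.

The rules constructed here differ from the opt-out rule of [2], and no performance guarantee for that rule is claimed. The constants have not been optimized and may be large for large graphs. It remains open whether the logarithms in Theorems 3.1 and 3.3 can be removed in general. Loads subject to uncontrolled disturbances also require further work.

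## References

[1] S. Meyn, P. Barooah, A. Bušić, Y. Chen and J. Ehren, "Ancillary service to the grid using intelligent deferrable loads," *IEEE Trans. Automat. Control*, 2015.

[2] Y. Chen, A. Bušić and S. Meyn, "Individual risk in mean field control with application to automated demand response," *IEEE Conf. on Decision and Control*, 2014. arXiv:1409.6941.

[3] Y. Chen, A. Bušić and S. Meyn, "Estimation and control of quality of service in demand dispatch," arXiv:1609.00051.

[4] H. Hao, B. Sanandaji, K. Poolla and T. Vincent, "Aggregate flexibility of thermostatically controlled loads," *IEEE Trans. Power Systems*, 2015.

[5] A. Coffman, N. Cammardella, P. Barooah and S. Meyn, "Aggregate capacity of TCLs with cycling constraints," arXiv:1909.11497.

[6] S. Tindemans, V. Trovato and G. Strbac, "Decentralized control of thermostatic loads for flexible demand response," *IEEE Trans. Control Systems Technology*, 2015.

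[7] S. Tindemans and G. Strbac, "Low-complexity decentralized algorithm for aggregate load control of thermostatic loads," arXiv:2010.12443.

[8] A. Coffman, A. Bušić and P. Barooah, "A unified framework for coordination of thermostatically controlled loads," arXiv:2108.05840.

[9] Y. P. Liu, A. Sah and M. Sawhney, "A Gaussian fixed point random walk," *Innovations in Theoretical Computer Science*, 2022.

[10] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," arXiv:2605.13107.

[11] D. Altschuler and K. Tikhomirov, "Online Beck–Fiala down to logarithmic sparsity," arXiv:2607.14238.

[12] J. Naor, A. Srinivasan and D. Wajc, "Online dependent rounding schemes for bipartite matchings, with applications," arXiv:2301.08680.

[13] A. Holroyd and J. Propp, "Rotor walks and Markov chains," in *Algorithmic Probability and Combinatorics*, AMS, 2010.

## Appendix

Fix a state $x^*$. Two standard facts about strongly connected aperiodic graphs are used:

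- Any two states are joined by paths of every sufficiently large length.
- Every integer circulation with strictly positive entries is the count vector of a closed path through $x^*$ (Euler's theorem).

Arbitrary choices are made by fixed tie-breaking conventions, so all constructions are Borel functions of the flow.

### A. Two lemmas on the transition graph

**Lemma A.1.** Let $\ell$ take values in a translate of $\mathbb Z^d$. There exist $k\ge0$, a full map $v\colon E\to\mathbb Z^k$, an injective linear map $A$, a vector $a$, and a function $\varphi$ on $\mathsf X$ such that
$$
\ell(e)=Av(e)+a+\varphi(e^+)-\varphi(e^-).
$$

*Proof.* We may assume $\ell$ is integer-valued. The group $\{\langle n,\ell\rangle:n\in\Lambda\}\subset\mathbb Z^d$ equals $A\mathbb Z^k$ for some injective $A$. Thus $n\mapsto A^{-1}\langle n,\ell\rangle$ maps $\Lambda$ onto $\mathbb Z^k$.

Since $\Lambda$ is the kernel of an integer matrix, it is a direct summand of $\mathbb Z^E$. The homomorphism therefore extends to $\mathbb Z^E$, and the extension has the form $n\mapsto\langle n,v\rangle$.

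The map $n\mapsto\langle n,\ell-Av\rangle$ vanishes on the real span of $\Lambda$, which is the kernel of $n\mapsto(\sum_en(e),\partial n)$. Each of its coordinates is then a linear combination of these functionals. This is the stated formula. □

A *site* is a pair $(x,z)\in\mathsf X\times\mathbb Z^k$. The edge $e$ leads from $(e^-,z)$ to $(e^+,z+v(e))$.

**Lemma A.2.** Let $v$ be full. For each $R$ there is $D\ge1$ such that any two sites whose labels differ by at most $R$ can be led to a common site by paths of length $D$.

*Proof.* Lead both states to $x^*$ by paths of equal length. The resulting difference of labels is $\langle n,v\rangle$ for some $n\in\Lambda$. Choose an integer circulation $n'$ whose entries all exceed $|n|$. Then $n'$ and $n'+n$ are count vectors of closed paths through $x^*$ of equal length. Appending one to each path cancels the difference.

Up to translation there are finitely many pairs of sites. Merged paths can be prolonged together, so one length serves for all. □

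### B. Proof of Proposition 3.5

Write (4) as $\operatorname{Out}f_{t+1}=\operatorname{In}f_t$. Let $\lambda_t$ be the distribution on $\mathbb Z^k$ obtained by rounding each coordinate of $m_t$ up or down, independently and without bias. Its mean is $m_t$.

The first candidate is $F_t(e)\lambda_t(z)$. For $t\ge1$ it violates (4) by
$$
d_t(x,z)=\sum_{e^+=x}F_{t-1}(e)\lambda_{t-1}(z-v(e))-\mu_t(x)\lambda_t(z).
$$
This function is bounded and supported within a constant distance of $z_t^*=\lfloor m_t\rfloor$. The definitions of a flow and of $m_t$ give
$$
\sum_zd_t(x,z)=0\ \text{ for each }x,\qquad \sum_{x,z}z\,d_t(x,z)=0. \tag{7}
$$

Let $\nabla_ig(z)=g(z-\mathbf u_i)-g(z)$, where $\mathbf u_i$ is the $i$th unit vector. By the first identity in (7),
$$
d_t(x,\cdot)=\sum_zd_t(x,z)(\delta_z-\delta_{z_t^*}).
$$
Telescope each difference along a shortest lattice path. This gives $d_t=\sum_i\nabla_ig_{t,i}$, where each $g_{t,i}$ is bounded and supported within a constant distance of $z_t^*$.

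Since $\sum_zz\,\nabla_ig(z)=\mathbf u_i\sum_zg(z)$, the second identity in (7) gives $\sum_{x,z}g_{t,i}(x,z)=0$. Consequently,
$$
g_{t,i}=\sum_{x,z}g_{t,i}(x,z)\bigl(\delta_{(x,z)}-\delta_{(x^*,z_t^*)}\bigr).
$$

For each term, launch at time $t$ the two paths supplied by Lemma A.2, with weights $g_{t,i}(x,z)$ and $-g_{t,i}(x,z)$. Let $w_{t,i}(e,z)$ be the total weight of the paths with index $i$, launched at any time up to $t$, that take edge $e$ from label $z$ at time $t$. Put $w_{0,i}=0$. The two paths of a pair end at the same site at the same time, where their weights cancel. Therefore
$$
\operatorname{Out}w_{t,i}-\operatorname{In}w_{t-1,i}=g_{t,i}.
$$

Now define
$$
h_t(e,z)=F_t(e)\lambda_t(z)+\sum_i\nabla_iw_{t,i}(e,z).
$$
The operators $\nabla_i$ commute with In and Out, so
$$
\operatorname{Out}h_t-\operatorname{In}h_{t-1}=-d_t+\sum_i\nabla_ig_{t,i}=0.
$$
Differences sum to zero over $z$, so $\sum_zh_t(e,z)=F_t(e)$. Only paths launched in the last $D$ steps contribute to $h_t$, and $m_t$ has bounded increments. This gives the other two properties in (5). The construction uses only $F_0,\dots,F_t$. □

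### C. Proof of Theorem 3.1

The auxiliary population comes from the following lemma, which prescribes no marginals.

**Lemma C.1.** If $F$ has floor $\gamma$, there is a random path $\{\eta_t\}$, constructed causally from $F$, such that for all $t$ and $e$,
$$
\Bigl|\sum_{s<t}(\mathbf 1_{\eta_s}-F_s)\Bigr|\le C/\gamma,\qquad \mathsf P\{\eta_t=e\}\ge c\gamma .
$$

*Proof.* The vector $\Phi_t=\sum_{s<t}F_s$ has total $t$, and $\partial\Phi_t=\mu_t-\mu_0$ is bounded. By aperiodicity there is a signed integer circulation $n^1$ with total one. Then $\Phi_t-tn^1$ is at bounded distance from the span of $\Lambda$, and hence from $\Lambda$. So there is an integer circulation $n_t$ with total $t$ and $|n_t-\Phi_t|\le C$.

Fix a closed path $\omega$ from $x^*$ that uses every edge. Put $T=\lceil C'/\gamma\rceil$ with $C'$ large. For $s\ge T$, the entries of $n_s-n_{s-T}$ are at least $\gamma T-2C$, and so exceed the counts of $\omega$. By Euler's theorem, $n_s-n_{s-T}$ is the count vector of a closed path of length $T$ that begins with $\omega$.

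Draw $\sigma$ uniformly from $\{0,\dots,T-1\}$, and start blocks at the times $\sigma+jT$, $j\ge-1$. In a block starting at $s\ge T$, follow the path just described. In the first two blocks follow a fixed closed path of length $T$ that begins with $\omega$, discarding negative times.

The counts of completed blocks telescope, so the discrepancy is $O(T)$. At each time the position within the block is uniform, so each edge has probability at least $1/T$. □

Apply Lemma A.1 to $\ell(e)=\mathbf 1_e$. The resulting full map $v$ satisfies
$$
\Delta_t=A\Bigl(\sum_{s<t}v(e_s)-m_t\Bigr)+O(1). \tag{8}
$$

*Splitting the flow.* Let $G_t$ be the law of $\eta_t$, and let $g_t$ be the joint law of $\eta_t$ and $\sum_{s<t}v(\eta_s)$. Then $g_t$ is a nonnegative solution of (4), supported within $C/\gamma$ of $m_t$.

Put $\varepsilon=\gamma/2$ and $F'=(F-\varepsilon G)/(1-\varepsilon)$. This is a flow with floor $\gamma/2$. Its mean displacement satisfies
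$$
|m_t'-m_t|\le\frac{\varepsilon}{1-\varepsilon}\cdot\frac C\gamma\le C.
$$
Let $h_t$ be the signed solution for $F'$ given by Proposition 3.5.

*Positivity.* Let $\theta=c_1\gamma$ and $\rho=B\theta^{-1}\log(1/\gamma)$, with $c_1$ small and $B\ge3$. Define the probability density
$$
\kappa(u)=Z^{-1}\bigl(e^{-\theta|u|}-e^{-\theta\rho}\bigr)_+ .
$$
Since $\theta\rho\ge2$, we have $Z\ge(e^{-1}-e^{-2})(2/\theta)^k\ge1$.

The right side of (6) vanishes for $|u|>\rho+C_1$. Elsewhere it is at most $C\theta e^{-\theta|u|}/Z\le C\theta(\kappa(u)+\gamma^B)$, with $C$ independent of $B$ and of $c_1\le1$. Choose $c_1$ so that $C\theta\le\gamma/2$. The floor of $F'$ then gives
$$
(h_t*\kappa)(e,z)\ge-\gamma^B\,\mathbb I\{|z-m_t'|\le\rho+C_1\}. \tag{9}
$$

Let $\kappa'$ be the uniform density on $|u|\le\rho'=\rho+C_2/\gamma$, with $C_2$ large. Note that $\rho'\le CB\gamma^{-2}$. On the set appearing in (9), Lemma C.1 gives
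$$
\varepsilon\,(g_t*\kappa')(e,z)\ge c\gamma^2(2\rho')^{-k}\ge cB^{-k}\gamma^{2k+2}.
$$
Fix $B$ so large that the last expression is at least $\gamma^B$ for all $\gamma\le\frac12$. Then
$$
f_t=(1-\varepsilon)\,h_t*\kappa+\varepsilon\,g_t*\kappa'
$$
is nonnegative. It solves (4) at every point, integrates to $F_t(e)$, and depends only on $F_0,\dots,F_t$. It vanishes unless $|z-m_t|\le C\gamma^{-1}\log(1/\gamma)$.

*The rule.* Put $\nu_t=\operatorname{Out}f_t$. The load draws $z_0$ from the density $\nu_0(X_0,\cdot)/\mu_0(X_0)$. At time $t$ it selects an edge $e$ leaving $X_t$ with probability $f_t(e,z_t)/\nu_t(X_t,z_t)$, and sets $z_{t+1}=z_t+v(e)$. By (4) and induction, $(e_t,z_t)$ has density $f_t$. This proves (i).

By (4) again, $\nu_{t+1}(X_{t+1},z_{t+1})\ge f_t(e_t,z_t)>0$. This holds along each trajectory, however the flow is chosen. The rule is thus always defined, and $|z_t-m_t|\le C\gamma^{-1}\log(1/\gamma)$ for all $t$. Since
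$$
\sum_{s<t}v(e_s)-m_t=(z_t-m_t)-z_0,
$$
part (ii) follows from (8).

For (iii), consider the mass of $f_t$ on $|z-m_t|>s$. By (5) and the lower bound on $Z$, the first term contributes at most $C_1\int_{|u|>s-C}\kappa\le Ce^{-\theta s/2}$. The second contributes at most $\gamma$. It contributes only when $s\le C\gamma^{-1}\log(1/\gamma)$, in which case $\gamma\le e^{-\gamma s/C}$. Apply these bounds at times $0$ and $t$, and use (8). □

### D. Proofs of Corollary 3.2 and Theorem 3.3

By summation by parts, $\mathcal L_t-\bar{\mathcal L}_t$ is a convex combination of the vectors $\langle\Delta_t-\Delta_s,\ell\rangle$, $s<t$. Hence
$$
|\mathcal L_t-\bar{\mathcal L}_t|\le2|E|\,\max_e|\ell(e)|\,\sup_s|\Delta_s| . \tag{10}
$$

For the corollary, choose $D$ so that any two states are joined by a path of length $D$. Then $\mu_t(x)\ge\varepsilon^D$ for $t\ge D$, and $\mu_t(x)\ge\varepsilon^t\min\pi_0$ for $t<D$. So (1) has floor $\varepsilon^{D+1}\min\pi_0$, and Theorem 3.1 and (10) apply.

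For the theorem, let $p=\min_eF^\bullet(e)$. The flow $F^{[\gamma]}$ has floor $p\gamma$, and its average QoS lies in $(1-\gamma)bK$. Realize it using Theorem 3.1. For $b^{-1/2}\le\gamma\le1$ and $b$ large, (10) bounds the deviation from the average by $C\gamma^{-1}\log b$.

This deviation lies in $\gamma bK$ once $\gamma^2$ is a sufficiently large multiple of $\log b/b$. Convexity gives $(1-\gamma)bK+\gamma bK=bK$. □

### E. Proof of Theorem 3.4

For a full map $v$, put $\tilde v=v-\langle F^\bullet,v\rangle$. Define $L_0=M_0=0$ and
$$
L_{t+1}=\beta L_t+\tilde v(e_t),\qquad M_{t+1}=\beta M_t+\langle F_t,\tilde v\rangle .
$$

**Proposition E.1.** Let $H\subset\mathbb R^k$ be compact and convex, with the origin in its interior. For $b$ large and $(1-\beta)b>0$ small, there are $\bar\gamma\le2/\sqrt b$ and a local rule with the following property. Suppose $M_t\in bH$ for all $t$, and $F_t=F^\bullet$ for $t<\log b/(1-\beta)$. Then the rule realizes $F^{[\bar\gamma]}$, and with probability one $L_t\in(b+C\sqrt b)H$ for all $t$.

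*Proof.* There are four steps.

*Step 1: a family of flows.* Since $v$ is full, there is a linear map $Q$ from $\mathbb R^k$ into the span of $\Lambda$ with $\langle Qy,\tilde v\rangle=y$. Take $(1-\beta)b$ so small that $F^\bullet+(1-\beta)Qy$ has entries at least $p/2$ for all $y\in bH$. This vector is a circulation with total one.

Fix a probability density $q$ on $H$ that has mean zero and is bounded above and below by positive constants. To obtain one, mix a small multiple of the uniform law on $H$ with the uniform law on a suitably centered small ball.

Fix $\gamma_*\in(0,1)$ with $\gamma_*(H-H)\subset H$. Put $\gamma_j=2^j/\sqrt b$, and let $J$ be the largest index with $\gamma_J\le\gamma_*$. For $0\le j\le J$ and $y\in bH$, define a flow and its *center* by
$$
F_t^{j,y}=(1-\gamma_j)F_t+\gamma_j\bigl(F^\bullet+(1-\beta)Qy\bigr),\qquad
\xi_t^{j,y}=(1-\gamma_j)M_t+\gamma_jy .
$$
The flow has floor $\gamma_jp/2$. The center lies in $bH$ and satisfies
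$$
\xi_{t+1}^{j,y}=\beta\xi_t^{j,y}+\langle F_t^{j,y},\tilde v\rangle . \tag{11}
$$

If $y/b$ has density $q$, then $\xi_t^{j,y}$ has a density $q_t^j$ supported on $(1-\gamma_j)M_t+\gamma_jbH$. These supports increase with $j$, because $M_t\in bH$ and
$$
(1-\gamma_j)M_t+\gamma_jy=(1-\gamma_{j+1})M_t+\gamma_{j+1}\,\frac{M_t+y}2 .
$$
Their volumes increase by the factor $2^k$. The bounds on $q$ therefore give
$$
q_t^{j+1}(\xi)\ge c\,q_t^j(\xi)\quad\text{for all }\xi. \tag{12}
$$

For $j<J$, let $h^{j,y}$ be the signed solution for $F^{j,y}$ from Proposition 3.5. The flows $F^{J,y}$ have the fixed floor $\gamma_*p/4$. For these, apply Theorem 3.1 and let $h_t^{J,y}\ge0$ be the joint law of $e_t$ and $\sum_{s<t}v(e_s)$. After enlarging $C_1$, every $h^{j,y}$ satisfies (4) and (5), with $C_1$ independent of $b$, $\beta$, $j$ and $y$.

*Step 2: a nonnegative mixture.* For a constant $B\ge2C_1$, set
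$$
\delta_j=B/\gamma_j,\qquad \rho_0=\delta_0,\qquad \rho_{j+1}=\rho_j+2\delta_j .
$$
Define the probability densities
$$
\kappa_j(u)=Z_j^{-1}\min\bigl\{1,\ (\rho_j+\delta_j-|u|)_+/\delta_j\bigr\}.
$$
Since $\delta_0\le\rho_j$ and $\rho_j+\delta_j\le6\delta_0$, any two of the $Z_j$ differ by a factor of at most $6^k$.

Put $f_t^{j,y}(e,u)=(h_t^{j,y}*\kappa_j)(e,m_t^{j,y}+u)$, where $m^{j,y}$ is the mean displacement of $F^{j,y}$. By (6), its negative part is at most $C_1^2/(\delta_jZ_j)$, and is supported on
$$
|u|\le\rho_j+\delta_j+C_1 . \tag{13}
$$
There is no negative part when $j=J$.

For $j<J$, the density $\kappa_{j+1}$ is constant within distance $C_1$ of the set (13), because $\delta_j\ge2C_1$. On that set, (6) gives for every $y'\in bH$,
$$
f_t^{j+1,y'}(e,u)=\frac{F_t^{j+1,y'}(e)}{Z_{j+1}}\ge\frac{Bp}{\delta_jZ_{j+1}} . \tag{14}
$$

Let $a_j$ be probabilities proportional to $4^{-j}$ for $0\le j\le J$. Define
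$$
f_t(e,u,\xi)=\sum_{j=0}^Ja_j\,q_t^j(\xi)\,f_t^{j,y_j}(e,u),\qquad y_j=\frac{\xi-(1-\gamma_j)M_t}{\gamma_j},
$$
where terms with $q_t^j(\xi)=0$ are omitted.

Choose $B$ so that $cBp\ge4\cdot6^kC_1^2$, with $c$ from (12). By (12) and (14), the positive part of term $j+1$ dominates the negative part of term $j$. The last term is nonnegative, so $f_t\ge0$.

*Step 3: the rule.* As a measure, $f_t$ is the average of $f_t^{j,y}(e,u)\,du$, placed at $\xi=\xi_t^{j,y}$, over $j\sim a$ and $y/b\sim q$. Since $q$ has mean zero, the edge marginal of $f_t$ is $F_t^{[\bar\gamma]}$, with
$$
\bar\gamma=\sum_ja_j\gamma_j\le2/\sqrt b .
$$

For each $(j,y)$, equation (4) says that the image of $f_t^{j,y}$ under
$$
(e,u)\mapsto\bigl(e^+,\ u+\tilde v(e)-\langle F_t^{j,y},\tilde v\rangle\bigr)
$$
equals the image of $f_{t+1}^{j,y}$ under $(e,u)\mapsto(e^-,u)$. Translate both by $\xi_{t+1}^{j,y}$, use (11), and average. It follows that these two probability measures coincide:

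- the law of $(e^+,\ \beta\xi+u+\tilde v(e))$ under $f_t$;
- the law of $(e^-,\ \xi+u)$ under $f_{t+1}$.

The load keeps a label $z_t$. It draws $z_0$ from the conditional law of $\xi+u$ under $f_0$, given $e^-=X_0$. At time $t$ it draws $(e_t,u_t,\xi_t)$ from $f_t$, conditioned on $e^-=X_t$ and $\xi+u=z_t$. It makes the transition $e_t$ and sets
$$
z_{t+1}=\beta\xi_t+u_t+\tilde v(e_t).
$$
By induction, $(e_t,u_t,\xi_t)$ has law $f_t$. The rule is causal and realizes $F^{[\bar\gamma]}$.

*Step 4: the QoS bound.* We have $z_{t+1}=\beta z_t+\tilde v(e_t)+(1-\beta)u_t$. Comparison with the recursion for $L_t$ gives
$$
L_t=\xi_t-\beta^t\xi_0+\Bigl[u_t-\beta^tu_0-(1-\beta)\sum_{s<t}\beta^{t-1-s}u_s\Bigr].
$$
Almost surely, $\xi_s\in bH$ and $|u_s|\le6B\sqrt b+C_1$ for all $s$. The bracket is therefore $O(\sqrt b)$.

If $t\ge\log b/(1-\beta)$, then $\beta^t\le1/b$ and $\beta^t\xi_0=O(1)$. At earlier times $M_t=0$, so both $\xi_t$ and $\beta^t\xi_0$ lie in $\gamma_*bH$, and their difference lies in $bH$. In either case $L_t\in(b+C\sqrt b)H$. □

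To deduce Theorem 3.4, apply Lemma A.1 to $\ell$. The centering $\langle F^\bullet,\ell\rangle=0$ gives
$$
\ell(e)=A\tilde v(e)+\varphi(e^+)-\varphi(e^-).
$$
By summation by parts, discounted sums of the $\varphi$ terms are bounded by $2\max|\varphi|$. Hence $\mathcal L_t-AL_t$ and $AM_t-\bar{\mathcal L}_t$ lie in $C_0K$ for a constant $C_0$.

If $k=0$, every path satisfies (3) for large $b$, and the Markov rule with transition probabilities $F_t(x,x')/\mu_t(x)$ suffices. Otherwise put $H=A^{-1}K$, which is compact because $A$ is injective.

Admissibility gives $M_t\in(b+C_0)H$. Put $\gamma'=B'/\sqrt b$ and $b'=(1-\gamma')(b+C_0)$. Choose the constant $B'$, and then $b_0$, so large that $b/2\le b'$ and $b'+C\sqrt b+C_0\le b$, where $C$ is the constant of Proposition E.1.

That proposition applies to $F^{[\gamma']}$ with limit $b'$. Its rule satisfies (3) and realizes $F^{[\gamma]}$, where $1-\gamma=(1-\gamma')(1-\bar\gamma)$. In particular, $\gamma=O(1/\sqrt b)$. □

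### F. Proof of Theorem 4.1

Recall that $\bar{\mathcal L}_{t+1}=\beta\bar{\mathcal L}_t+2r_t$.

*The reference.* After $T_0$, every pump switches off as soon as it may. All remain off until the first time $t_1$ at which $\bar{\mathcal L}_{t_1}\le-b+1$. All are then on until the first time $t_2$ at which $\bar{\mathcal L}_{t_2}\ge b-2$.

While all pumps are in the same mode, the average QoS moves by between $\frac12$ and $2$ per step. So both times are finite and $t_2-t_1\le4b$. For $b$ large, both phases respect the lockout. Also $\bar{\mathcal L}_{t_1}\ge-b$ and $\bar{\mathcal L}_{t_2}\le b-1$.

From $t_2$ onward the flow has period $2\tau+1$, with $t_2$ as position $1$. Half of the pumps are on exactly at positions $1,\dots,\tau+1$. The other half are on exactly at positions $\tau+1,\dots,2\tau$. This respects the lockout.

The fraction of pumps that are on is $1$ at position $\tau+1$, is $0$ at position $2\tau+1$, and is $\frac12$ elsewhere. The nonzero values of $2r_t$ thus alternate between $1$ and $-1$, so $\bar{\mathcal L}_t\in[-1,b]$ for $t\ge t_2$. The flow is $b$-admissible.

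Now consider a random trajectory that obeys the lockout and (3), and has tracking error at most $\varepsilon$. We may assume $0<\varepsilon\le\frac18$.

*The average is close to the limit.* Put $D_t=\mathsf E\mathcal L_t-\bar{\mathcal L}_t$. Constraint (3) gives $D_{t_1}\ge-1$, and tracking gives $D_{t+1}\ge\beta D_t-2\varepsilon$. At $t_3=t_2+\tau$ we have $\bar{\mathcal L}_{t_3}=\beta^\tau\bar{\mathcal L}_{t_2}\ge b-3$. For $b\ge\tau$ it follows that
$$
\mathsf E[b-\mathcal L_{t_3}]\le4+2\varepsilon(4b+\tau)\le4+10\varepsilon b . \tag{15}
$$

*Pumps rarely exchange roles.* Fix a period. Let $O_i$ be the event that the pump is on at position $i$, with the numbering continued into the next period.

Write $S\approx S'$ if the symmetric difference of two events has probability $O(\varepsilon)$. When both events have probability $\frac12+O(\varepsilon)$, this follows from $\mathsf P(S\setminus S')=O(\varepsilon)$. Since $\mathsf P(O_{\tau+1}^c)\le\varepsilon$ and $\mathsf P(O_{2\tau+1})\le\varepsilon$, the lockout has three consequences.

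(a) A pump that is off at $\tau$ and on at $\tau+1$ remains on through $2\tau$. Hence $O_i\approx O_\tau^c$ for $\tau+2\le i\le2\tau$.

(b) A pump that is on at $2\tau$ and off at $2\tau+1$ is off at $2\tau+2$, because $\tau\ge2$. Hence $O_{2\tau+2}\approx O_{2\tau}^c\approx O_\tau$.

(c) A pump that is off at $2\tau+1$ and on at $2\tau+2$ remains on through $3\tau+1$. Hence $O_i\approx O_\tau$ for $2\tau+2\le i\le3\tau+1$.

Outside an event of probability at most $C_\tau\varepsilon$, a pump that is on at position $\tau$ is therefore on for exactly $\tau+1$ of the next $2\tau+1$ steps. It is also on at position $\tau$ of the next period. Over these steps its QoS rises by at least
$$
1-(2\tau+1)(1-\beta)b\ge\tfrac12 .
$$

Put $n=\lfloor1/(8C_\tau\varepsilon)\rfloor$. With probability at least $\frac12-\varepsilon-nC_\tau\varepsilon\ge\frac14$, this rise occurs in $n$ consecutive periods starting at $t_3$. On that event, (3) forces $b-\mathcal L_{t_3}\ge n/2$.

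Since $b-\mathcal L_{t_3}\ge0$ almost surely, (15) gives $n/8\le4+10\varepsilon b$. Therefore
$$
1\le8C_\tau\,(33\varepsilon+80\varepsilon^2b),
$$
which implies $\varepsilon\ge c/\sqrt b$. □
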